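# The Power of Reweighting: Near-Minimax Mean Estimation and Strongly Convex Federated Learning with Heterogeneous Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clients in federated learning choose different privacy budgets, the usual remedy is to favor those who add little noise and to accept a bias. We determine how much of the resulting error is necessary. The server is untrusted, the number of rounds is unrestricted, the record-level budgets satisfy $\epsilon_n\le1$, and $\delta\le1/(4D^2)$, where $D$ counts all records. Data heterogeneity is described by a known convex set that contains, for every event, the vector of its probabilities at the clients. This covers bounds on $f$-divergences and density ratios, as well as smooth dependence of the data on the budget. For every such model, budget profile and dimension, we find the minimax error of estimating the mean of vectors in the Euclidean unit ball, up to a power of $\ln(1/\delta)$. The rate is the largest value among a family of explicit convex programs. It also governs smooth, strongly convex learning with bounded gradients, provided that the local datasets are large and the rate is small relative to the condition number. Our protocol reweights individual records through a cascade of noise filters. In high dimension its error can vanish polynomially while every scheme that selects among Gaussian-perturbed client averages has constant error.

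## I. Introduction

In differentially private federated learning (DPFL), each client perturbs its messages before they reach the parameter server (PS). The perturbation depends on the client's privacy budget, so some clients are far more informative than others. They may also hold different data. Weighting all clients equally admits too much noise, while favoring the informative ones trains the model on the wrong population.

Ma *et al.* [1] studied this conflict for smooth, strongly convex losses. They bounded the error of noisy gradient descent by terms for selection bias and noise, and chose selection probabilities by minimizing the bound. Related designs appear in [2], [3]. Such an analysis tunes one algorithm. It leaves open how accurately a federation with given budgets can learn, and whether selecting clients is the right way to use those budgets.

The answer depends on how the clients' distributions are related. Existing minimax results treat particular relations, such as identical distributions [7], [9], arbitrary distributions with equal budgets [8], or nearby parameters [10], [12]. For a *scalar* linear functional, classical theory handles general convex models at once and finds affine estimators nearly optimal [4], [5]. We develop a comparable theory for private vector estimation, where weighted averages of client means can be far from optimal.

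Our contributions, under the privacy assumptions in the abstract, are as follows.

- We define a rate $R$ from the budgets, the dimension and any convex constraint on event probabilities. Every interactive protocol for bounded mean estimation has worst-case mean squared error at least $R^2/52$ (Theorem 1).
- We design DPFL-CR (cascaded reweighting), whose mean squared error is $O(R^2\ln^{7/2}(1/\delta))$. It uses no public data and no trusted party.
- For smooth, $\mu$-strongly convex learning with bounded gradients, we obtain the rate $R^2/\mu$ up to logarithms (Theorem 2). With condition number $\kappa$, this needs $\tilde\Omega(\kappa)$ records per client and $R$ below $\kappa^{-2}$ by a logarithmic factor. For larger $R$ the upper bound loses $\kappa^2$.
- We prove a high-dimensional lower bound for adaptive client selection with Gaussian noise (Theorem 3), and exhibit polynomial gaps between that bound and $R$.

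Sec. II sets up the problem and Sec. III states the results. Sec. IV presents the protocol, and Sec. V evaluates the rate in two families of models. Related work and conclusions follow in Secs. VI and VII. The longer proofs are in the appendices.

## II. Preliminary and Problem Statement

### A. Preliminary of Differential Privacy

A *protocol* has finitely many steps. At each step the PS chooses a client using the transcript so far. That client draws a message from a law determined by the transcript and its own dataset. The transcript $Y$ includes the randomness of the PS, and the output is a function of $Y$.

**Definition 1.** A protocol is *private* if replacing one record of any client $n$, with all other records fixed, gives a transcript $Y'$ such that
$$\Pr\{Y\in A\}\le e^{\epsilon_n}\Pr\{Y'\in A\}+\delta\qquad\text{for all measurable }A.$$

We use three facts from [19]. Adding $\mathcal N(0,\varsigma^2I)$ to a query of $L2$-sensitivity $\Delta$ is $\rho$-zCDP with $\rho=\Delta^2/(2\varsigma^2)$. The parameters $\rho$ add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

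### B. Problem Statement

There are $N$ clients. Client $n$ holds $D_n$ records drawn from $P_n$, and all records are independent. Throughout,
$$D=\sum_nD_n,\quad 0<\epsilon_n\le1,\quad \sigma_n=\frac1{D_n\epsilon_n},\quad 0<\delta\le\frac1{4D^2},\quad \ell=\ln\frac1\delta.$$
The symbols $c,C$ denote positive absolute constants that may change between occurrences.

For $\nu\in\mathbb R^N$, put $P^\nu=\sum_n\nu_nP_n$, and define $\hat P^\nu$ likewise from the empirical distributions $\hat P_n$. We write $Ph=\int h\,dP$. The target population is $P^u$ for a given probability vector $u$. The choice in [1] is $u_n=1/N$.

**An Illustrative Example.** Suppose every record is $x$ or $-x$ for an unknown unit vector $x\in\mathbb R^d$. Client 1 has a large budget and sees both signs equally often. Client 2 has a small budget and sees one sign more often. The first client's average is close to zero, and the second client's average is hidden by $d$-dimensional noise. Yet the individual records of Client 1 identify the line through $x$, after which only one number is needed from Client 2. Selecting among client averages misses this possibility.

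**Formal Problem Definition.** We describe heterogeneity by what it permits for a single event.

**Definition 2.** A *heterogeneity model* is a compact convex set $\mathcal K\subseteq[0,1]^N$ that contains $0$ and is invariant under $a\mapsto\mathbf1-a$. The distributions *obey* $\mathcal K$ if $(P_1(A),\dots,P_N(A))\in\mathcal K$ for every event $A$. We set $\mathcal V=2\mathcal K-\mathbf 1$, a symmetric convex set containing $\mathbf1$.

The diagonal segment describes IID clients, and the whole cube describes arbitrary clients. If $0\le h\le1$, then
$$(P_nh)_n=\int_0^1(P_n\{h>t\})_n\,dt\in\mathcal K.\tag{1}$$
Hence applying a common Markov kernel to all records preserves the model.

In *mean estimation*, records $x$ lie in the unit ball of $\mathbb R^d$ and the target is $\bar x=P^ux$. The minimax risk $\mathfrak M$ is the infimum, over private protocols, of the supremum of $\mathbb E\|\hat x-\bar x\|^2$ over distributions obeying $\mathcal K$.

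In *learning*, the goal is to minimize $F(w)=P^uf(w,\cdot)$ over a closed convex set $\mathcal W\subseteq\mathbb R^d$. In both problems the PS knows $\mathcal K$, the budgets and the dataset sizes.

## III. Minimax Analysis with Heterogeneous Privacy

### A. Bias and Noise

Define the two-sided bias, the one-sided bias, and the noise in dimension $k$:
$$B(\nu)=\max_{v\in\mathcal V}\langle u-\nu,v\rangle,\qquad B_+(\lambda)=\max_{a\in\mathcal K}\langle u-\lambda,a\rangle,\qquad S_k(\nu)^2=\sum_n\nu_n^2\Big(\frac1{D_n}+k\sigma_n^2\Big).$$
By (1), bounded functions $h$ satisfy
$$|P^uh-P^\nu h|\le B(\nu)\sup|h|,\qquad P^uh\le P^\lambda h+B_+(\lambda)\sup h\quad\text{if }h\ge0.\tag{2}$$

The best trade-off available from weighting whole clients is
$$R_{\rm sel}=\min_{\nu\in\mathbb R^N}\{B(\nu)+S_d(\nu)\}.$$
Our rate uses different trade-offs. Let $\lambda\sigma$ denote the coordinatewise product.

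**Definition 3.** Set $R=\max_{0\le k\le d}R_k$, where
$$R_0=\min_{\lambda\ge0}\big\{B_+(\lambda)+\sqrt d\,\|\lambda\sigma\|\big\},\qquad R_k=\min_{\nu\in\mathbb R^N}\Big\{\frac{B(\nu)}{\sqrt k}+S_k(\nu)\Big\}\quad(1\le k\le d).$$

**Lemma 1.** Let $|v|_k^2=\sum_nv_n^2/(1/D_n+k\sigma_n^2)$. Then
$$\begin{aligned}
R_0&=\max\{\langle u,a\rangle:a\in\mathcal K,\ \textstyle\sum_na_n^2/\sigma_n^2\le d\},\\
R_k&=k^{-1/2}\max\{\langle u,v\rangle:v\in\mathcal V,\ |v|_k^2\le k\},\\
R_{\rm sel}&=\max\{\langle u,v\rangle:v\in\mathcal V,\ |v|_d\le1\}.
\end{aligned}$$
Moreover, $D^{-1/2}\le R\le R_{\rm sel}\le1$.

*Proof.* For compact convex sets $\mathcal A,\mathcal B$ containing $0$, the minimax theorem gives
$$\inf_\nu\max_{v\in\mathcal A,\,v'\in\mathcal B}\{\langle u-\nu,v\rangle+\langle\nu,v'\rangle\}=\max_{v\in\mathcal A\cap\mathcal B}\langle u,v\rangle.$$
Taking $\mathcal B$ to be the appropriate ellipsoid gives each identity. The restriction $\lambda\ge0$ is harmless, since passing to the positive part increases neither term. The vector $v=\mathbf1/\sqrt D$ shows $R_1\ge D^{-1/2}$. Since $\mathcal K\subseteq\mathcal V$, we have $B_+\le B$ and thus $R\le R_{\rm sel}$. Taking $\nu=0$ gives $R_{\rm sel}\le1$. ∎

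### B. Minimax Rates of DPFL

**Theorem 1 (Mean Estimation).** Under the assumptions of Sec. II, for every heterogeneity model and every dimension,
$$\frac{R^2}{52}\le\mathfrak M\le C\ell^{7/2}R^2.$$

The two bounds are proved in Appendices A and B. When $1/\delta$ is polynomial in $D$, the gap is polylogarithmic in $D$ and does not depend on $d$ or $\mathcal K$.

**Remarks.** Consider any class of tuples $(P_n)$ that is closed under mixtures and common Markov kernels. Examples are bounds on $f$-divergences between clients, or on the mutual information between a record and its owner. The closure of the class's event-probability vectors is a heterogeneity model, so the upper bound applies. Each hard instance in Appendix B is obtained by applying a kernel to the indicator of one event. Approximating the maximizers in Lemma 1 therefore gives the lower bound within the class itself.

**Assumption 1.** Every $f(\cdot,z)$ has an $L$-Lipschitz gradient of norm at most $1$ on $\mathcal W$, and $F$ is $\mu$-strongly convex. Put $\kappa=L/\mu\ge1$ and $F^*=\min_{\mathcal W}F$.

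**Theorem 2 (Learning).** Let Assumption 1 hold, let the distributions obey $\mathcal K$, and let $D_n\ge26\kappa\ell$ for all $n$. A private protocol achieves
$$\mathbb EF(\hat w)-F^*\le\frac{C\ell^{11/2}R^2}{\mu}\times\begin{cases}1,&R\le c/(\kappa^2\ell^3),\\ \kappa^2,&\text{otherwise.}\end{cases}$$
Conversely, for a quadratic loss satisfying Assumption 1, every private protocol has worst-case excess risk at least $R^2/(416\mu)$.

Call a protocol a *selection protocol* if every message of client $n$ is $\hat P_nx+\mathcal N(0,\varsigma^2I)$, and the values $\varsigma^{-2}$ of that client's messages sum to at most $\sigma_n^{-2}$. The PS may choose clients and noise levels adaptively and process the messages arbitrarily. For the quadratic loss in Theorem 2, the Gaussian gradient messages of [1] are equivalent to messages of this form.

**Theorem 3 (Limit of Client Selection).** If $d\ge4\sum_nD_n\epsilon_n^2$, every selection protocol has worst-case mean squared error at least $R_{\rm sel}^2/16$.

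Theorems 2 and 3 are proved in Appendices C and D. Comparing $R$ with $R_{\rm sel}$ shows where the improvement comes from.

- In $R_0$, noise is multiplied by $\sqrt d$, but the bias is one-sided. The clients who supply directions must cover the target population. They need not match its proportions.
- Proportions enter through $R_k$. There, a factor $\sqrt k$ in the privacy noise comes with a factor $1/\sqrt k$ in the bias.
- For $d=1$ we have $R=R_{\rm sel}$, in agreement with the scalar theory.

## IV. Optimizing Record Weights

### A. Choosing the Client Weights

Let $\lambda$ attain $R_0$, and let $J\ge0$ be the least integer with $4^J\ge\min(d,D)$. For $0\le j\le J$, let $\nu^j$ attain $R_{\min(4^j,d)}$, with one exception: if $4^J<d$, set $\nu^J=0$. In that case $4^J\ge D$, so $B(0)=1\le2^JR$.

Put $c^j_n=|\nu^j_n|+6\lambda_n$. Since $\min(4^j,d)\ge4^{j-1}$, we have
$$B(\nu^j)\le2^jR,\quad\sum_n\frac{(\nu_n^j)^2}{D_n}\le R^2,\quad\|c^j\sigma\|\le\frac{14R}{2^j},\quad\|c^J\sigma\|\le\frac{7R}{\sqrt d}.\tag{3}$$
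Also $J\le\ell$ and $B_+(\lambda)\le R$. Cauchy–Schwarz and $\sum_n\sigma_n^{-2}\le D^2$ give
$$\|c^j\|_1\le14\cdot2^{-j}RD,\qquad\|\lambda\|_1\le RD.\tag{4}$$

Level $0$ has small bias but may have too much noise. Each further level halves the noise bound and doubles the bias bound. The protocol keeps the first effect and removes the second.

### B. Solution

Define a soft excess $p$ and a soft clipping function $\chi$:
$$p(s)=\ln(1+e^{s-\ell}),\qquad\chi(s)=s-p(s)+p(-s).$$
Their first three derivatives are bounded by $1$ in absolute value, and
$$|\chi|\le\ell,\qquad0\le p''(s)\le p(s)\le e^{s-\ell},\qquad\chi''(s)\le p(-s).\tag{5}$$

> **Algorithm 1: DPFL with Cascaded Reweighting (DPFL-CR).**
>
> Set $T=D^3$. For $1\le j\le J$, set $H_j=2^j/(300\ell^{3/2}R)$ and $\beta_1^j=0$. For $t=1,\dots,T$:
>
> 1. The PS broadcasts $\beta_t^1,\dots,\beta_t^J$.
> 2. Client $n$ gives each record $x$ the weights
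> $$h^0_{n,t}(x)=\nu_n^0,\qquad h^j_{n,t}(x)=\nu_n^j\chi'(\langle\beta_t^j,x\rangle)+6\lambda_np'(\langle\beta_t^j,x\rangle)\quad(j\ge1).$$
> 3. For each $0\le j\le J$, it sends $\hat P_n[h^j_{n,t}(x)x]+\mathcal N(0,T(6\ell c_n^j\sigma_n)^2I)$, with fresh noise.
> 4. The PS sums the level-$j$ messages to obtain $y_t^j$. For $j\ge1$ it updates
> $$\beta_{t+1}^j=\beta_t^j+\frac{H_j}T\big(y_t^{j-1}-y_t^j\big).$$
>
> Output $\hat x=\frac1T\sum_ty_t^J$.

Each level adjusts its record weights to follow the preceding level. Let $g_t^j=\sum_n\hat P_n[h^j_{n,t}(x)x]$ be its output before fresh noise is added, and set
$$\mathcal E_j=\frac1T\sum_{t=1}^T\mathbb E\|g_t^j-\bar x\|^2.$$

**Lemma 2 (Filter Inequality).** For $1\le j\le J$,
$$\mathcal E_j\le\Big(1-\frac1{2\ell}\Big)^{-1}\mathcal E_{j-1}+C\ell^{5/2}R^2.$$

The bias bound $2^jR$ does not appear in this inequality. It also matters that the coefficient of $\mathcal E_{j-1}$ is close to one, since losing a constant factor at every level would cause a polynomial loss overall.

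### C. Discussion

**Computation and Memory Overhead.** The setup solves at most $J+2$ convex programs in $N$ variables, whose cost depends on how $\mathcal K$ is described. A round then costs client $n$ only $O((J+1)D_nd)$ operations. The number of rounds is independent of $d$, and we have not optimized it.

**Scope.** The upper bounds allow all clients to participate in every round. They do not cover pure DP or nonsmooth losses. Our model constrains distributions, so it differs from the loss-based heterogeneity measure $\Gamma_n$ of [1].

## V. Performance Evaluation

We evaluate the rates analytically, with uniform $u$ and $D_n=M$. The proofs are in Appendix E.

### A. Two Clients with an Arbitrary Model

**Proposition 1.** Let $N=2$ and $\epsilon_1\ge\epsilon_2$. Put $\tau=\max_{a\in\mathcal K}(a_2-a_1)$ and $\varphi(t)=\max\{a_2:a\in\mathcal K,\ a_1\le t\}$. Up to absolute constants,
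$$R\asymp M^{-1/2}+\min\big\{\sqrt d\,\sigma_2,\ \varphi(\sqrt d\,\sigma_1)+\min(\tau,\sqrt{\tau\sigma_2})\big\},$$
$$R_{\rm sel}\asymp M^{-1/2}+\min\big\{1,\ \sqrt d\,\sigma_2,\ \sqrt d\,\sigma_1+\tau\big\}.$$

Thus $R_{\rm sel}$ depends on the model only through the largest total variation distance $\tau$, whereas $R$ also depends on how rare events are shared.

| Model | Order of $\varphi(t)$, $0<t\le1$ |
|---|---|
| Densities within a factor $2$ | $t$ |
| $\chi^2$-divergence of $P_2$ from $P_1$ at most $1$ | $\sqrt t$ |
| KL divergence of $P_2$ from $P_1$ at most $1$ | $1/\ln(e/t)$ |
| Total variation at most $\tau$ | $t+\tau$ |

In the last model, $R\asymp R_{\rm sel}$. In the first, take $\epsilon_1=1$, $\epsilon_2=M^{-1/3}$ and $d=\lceil M^{4/3}\rceil$. Then $R\asymp M^{-1/3}$ and $R_{\rm sel}\asymp1$. Theorem 3 applies for $M\ge512$, so every selection protocol has constant error.

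### B. Data That Vary Smoothly with the Budget

Let $\epsilon_n=(n/N)^\gamma$ with $\gamma>1/2$, and fix an integer $r\ge1$. Let $\mathcal K$ consist of the $a\in[0,1]^N$ whose $r$-th differences are at most $N^{-r}$ in absolute value, and which satisfy $a_n\le2a_m$ and $1-a_n\le2(1-a_m)$ for all $n,m$.

**Proposition 2.** Put $s=1/(M\sqrt N)$, $\zeta=r+\gamma+\frac12$ and $q=(r+1)/\zeta<1$. If $Ns^{1/\zeta}\ge r+1$ and $s^{-1}\le d\le s^{-2}$, then
$$R\asymp\sqrt d\,s+s^q,\qquad R_{\rm sel}\asymp(\sqrt d\,s)^q,$$
with constants depending only on $r$ and $\gamma$.

The exponent $q$ is the cost of extrapolating to the most private clients. With record weights, the dimension disappears from that term.

## VI. Related Work

### A. Heterogeneous Privacy and Minimax Theory

Budget-aware selection and aggregation are developed in [1]–[3]. Optimal convex learning without a trusted server is studied in [7], [8], and federated minimax estimation in [9]–[11]. Setlur *et al.* [12] show that, for Gaussian means under a bounded shift, combining public and private data does essentially no better than using one source. Their constraint concerns parameters and is not of the form in Definition 2.

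The description of minimax risk by a modulus of continuity, as in Lemma 1, follows Donoho [4] and Juditsky and Nemirovski [5]. Rohde and Steinberger [6] developed it for scalar functionals under local privacy. Our lower bound follows the Fisher-information method of [9], [23].

### B. Private Reweighting

Adjusting record weights to match auxiliary totals is the calibration method of survey sampling [16]. Private relatives include multiplicative weights [14] and its version with public data [15]. The closest algorithmic work is by Kohen and Sheffet [13]. Under bounded $\chi^2$-divergence, they privately reweight a curator's records using feedback from locally private users, and the number of those users is independent of the dimension.

Square-root error from denoising appears in the projection mechanism [17], and Błasiok *et al.* [18] combine projections across scales. Those mechanisms project onto known sets, while here the relevant geometry is itself private. Our additions are the cascade, its filter inequality for signed client weights, and the matching rate for every $\mathcal K$. We also use the link between privacy and generalization [22], and anchored gradient differences [24].

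## VII. Conclusion

For every convex constraint on event probabilities and all budgets $\epsilon_n\le1$, one formula gives the minimax error of bounded federated mean estimation up to a power of $\ln(1/\delta)$, provided $\delta\le1/(4D^2)$. It extends to smooth, strongly convex learning under the conditions of Theorem 2. Comparing $R$ with $R_{\rm sel}$ tells whether weighting whole clients is sufficient. The optimal number of rounds, adaptation to an unknown $\mathcal K$, and nonsmooth losses for general $\mathcal K$ are not settled here.

## References

[1] J. Ma, Y. Zhou, Q. Li, Q. Z. Sheng, L. Cui, and J. Liu, "The power of bias: Optimizing client selection in federated learning with heterogeneous differential privacy," arXiv:2408.08642.

[2] J. Liu, J. Lou, L. Xiong, J. Liu, and X. Meng, "Projected federated averaging with heterogeneous differential privacy," *PVLDB*, 2021.

[3] R. Xu, Y.-J. A. Zhang, and J. Huang, "Tackling privacy heterogeneity in differentially private federated learning," arXiv:2602.22633.

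[4] D. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, 1994.

[5] A. Juditsky and A. Nemirovski, "Nonparametric estimation by convex programming," *Ann. Statist.*, 2009.

[6] A. Rohde and L. Steinberger, "Geometrizing rates of convergence under local differential privacy constraints," *Ann. Statist.*, 2020.

[7] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," arXiv:2106.09779.

[8] C. Gao, A. Lowy, X. Zhou, and S. Wright, "Private heterogeneous federated learning without a trusted server revisited," arXiv:2407.09690.

[9] T. Cai, A. Chakraborty, and L. Vuursteen, "Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints," arXiv:2406.06755.

[10] M. Li, Y. Tian, Y. Feng, and Y. Yu, "Federated transfer learning with differential privacy," arXiv:2403.11343.

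[11] A. Auddy, X. Peng, and S. Paul, "Statistical limits and efficient algorithms for differentially private federated learning," arXiv:2605.18656.

[12] A. Setlur, P. Thaker, and J. Ullman, "Lower bounds for public-private learning under distribution shift," arXiv:2507.17895.

[13] R. Kohen and O. Sheffet, "Transfer learning in differential privacy's hybrid-model," *ICML*, 2022.

[14] M. Hardt and G. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," *FOCS*, 2010.

[15] T. Liu, G. Vietri, T. Steinke, J. Ullman, and S. Wu, "Leveraging public data for practical private query release," *ICML*, 2021.

[16] J.-C. Deville and C.-E. Särndal, "Calibration estimators in survey sampling," *JASA*, 1992.

[17] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," *STOC*, 2013.

[18] J. Błasiok, M. Bun, A. Nikolov, and T. Steinke, "Towards instance-optimal private query release," *SODA*, 2019.

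[19] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[20] R. Gill and B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[22] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," *STOC*, 2015.

[23] L. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE JSAIT*, 2020.

[24] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NeurIPS*, 2013.

## Appendix A. Proof of Theorem 1: Upper Bound

We first control sampling error at a data-dependent point.

**Lemma 3.** Let $x_i$ be independent vectors in the unit ball, let $a_i$ be real numbers, and put $\rho^2=\sum_ia_i^2$. Let $h(s,x)$ be bounded and $1$-Lipschitz in $s$. For deterministic $b$, define
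$$G(b)=\sum_ia_i\big[h(\langle b,x_i\rangle,x_i)-\mathbb Eh(\langle b,x_i\rangle,x_i)\big].$$
Every random vector $\hat b$, however it depends on the $x_i$, satisfies
$$\mathbb E|G(\hat b)|\le\rho\sup|h|+C\rho(\mathbb E\|\hat b\|^2)^{1/2}.$$

*Proof.* Independence gives $\mathbb E|G(0)|\le\rho\sup|h|$. Let $Z(r)=\sup_{\|b\|\le r}|G(b)-G(0)|$. Symmetrizing with independent signs $\omega_i$ costs a factor $2$ in $L^4$ norm. By the contraction principle [21, Theorem 4.12], removing coordinatewise $1$-Lipschitz maps that vanish at zero from the resulting supremum costs another factor $2$. Therefore
$$\mathbb EZ(r)^4\le4^4r^4\,\mathbb E\Big\|\sum_i\omega_ia_ix_i\Big\|^4\le768\,r^4\rho^4.$$
Take $r^2=\mathbb E\|\hat b\|^2$; we may assume $0<r\rho<\infty$. Considering the dyadic interval that contains $\|\hat b\|$ gives
$$Z(\|\hat b\|)\le Z(r)+\frac{\rho\|\hat b\|^2}r+\sum_{i\ge0}\big(Z(2^{i+1}r)-4^i\rho r\big)_+.$$
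Since $(z-t)_+\le z^4/t^3$ for $t>0$, the $i$-th summand has expectation at most $C4^{-i}\rho r$. Summing proves the claim. ∎

*Proof of Lemma 2.* Fix $j$ and drop it from $\nu^j,\beta_t^j,H_j$. Put
$$e_t=g_t^j-\bar x,\qquad e'_t=g_t^{j-1}-\bar x,\qquad U^2=\frac1T\sum_t\mathbb E\|e'_t-e_t\|^2.$$

**Step 1: Drift and noise.** The fresh noise in $y_t^{j-1}-y_t^j$ is $\mathcal N(0,T\varsigma^2I)$, where $\varsigma\le200\ell R2^{-j}$ by (3). Hence $H^2\varsigma^2\le1/(2\ell)$. Write
$$\beta_t=b_t+W_t,\qquad b_t=\frac HT\sum_{t'<t}(e'_{t'}-e_{t'}).$$
The vector $W_t$ is a centered Gaussian, independent of the data, with covariance at most $I$. By (4) and Cauchy–Schwarz,
$$H\|e'_t-e_t\|\le D,\qquad\|b_t\|\le D,\qquad\mathbb E\|b_t\|^2\le H^2U^2.\tag{6}$$
Let $\psi_t(x)=\langle\beta_t,x\rangle$ and $\Xi=C_0R(\ell2^j+HU)$, where $C_0$ is a sufficiently large absolute constant. Steps 2–4 hold for all $t\le T+1$.

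**Step 2: Bounded functions.** For $h=\chi(\psi_t)$ and for $h=\chi''(\psi_t)\|x\|^2$, we claim that
$$\mathbb E|\hat P^\nu h-P^uh|\le\Xi.\tag{7}$$
Indeed, $|P^\nu h-P^uh|\le\ell2^jR$ by (2), (3) and (5). For the sampling error, condition on $W_t$ and apply Lemma 3 with coefficients $\nu_n/D_n$ and $\hat b=b_t$. Here $\rho\le R$, so Jensen's inequality and (6) bound that error by $R\ell+CRHU$.

**Step 3: The excess.** We claim that
$$\mathbb EP^up(\psi_t)\le3\,\mathbb E\hat P^\lambda p(\psi_t)+\Xi.\tag{8}$$
Since $p$ is nonnegative and $1$-Lipschitz,
$$p(\psi_t(x))\le\min\{p(\psi_t(x)),\|b_t\|\}+p(\langle W_t,x\rangle).$$
For fixed $x$, the last term has expectation at most $e^{1/2-\ell}\le R$. Let $\phi=\min\{p(\psi_t),D\}$. Applying the second inequality of (2) to the first term, and using (6), gives
$$\mathbb EP^up(\psi_t)\le\mathbb EP^\lambda\phi+RHU+R.$$

The function $\phi$ is determined by the transcript and takes values in $[0,D]$. Evaluate it at an independent record $x'\sim P_n$, and compare the original run with the run in which $x'$ replaces a record of client $n$. The protocol is private, as verified below, so
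$$\mathbb EP_n\phi\le e\,\mathbb E\hat P_n\phi+\delta D.$$
Sum with weights $\lambda_n\ge0$. Since $\delta D\|\lambda\|_1\le R$ and $\phi\le p(\psi_t)$, this proves (8).

**Step 4: The potential.** Define
$$\Psi(\beta)=\hat P^\nu\chi(\langle\beta,x\rangle)+6\hat P^\lambda p(\langle\beta,x\rangle)-\langle\beta,\bar x\rangle.$$
Then $\nabla\Psi(\beta_t)=e_t$. By the definition of $\chi$,
$$\Psi(\beta_t)=(\hat P^\nu-P^u)\chi(\psi_t)-P^up(\psi_t)+P^up(-\psi_t)+6\hat P^\lambda p(\psi_t).$$
Let $X_t=\mathbb E[P^up(-\psi_t)+3\hat P^\lambda p(\psi_t)]\ge0$ and $V_t=\mathbb E\Psi(\beta_t)+3\Xi$. Inequalities (7) and (8) show that $V_t\ge X_t+\Xi\ge0$.

Although $\Psi$ need not be convex, $V_t$ also controls its expected Laplacian. By (5) and (7),
$$\mathbb E\operatorname{tr}\nabla^2\Psi(\beta_t)=\mathbb E\Big[\hat P^\nu\big(\chi''(\psi_t)\|x\|^2\big)+6\hat P^\lambda\big(p''(\psi_t)\|x\|^2\big)\Big]\le\Xi+2X_t\le2V_t.\tag{9}$$

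**Step 5: Summation.** Given the data and the past, $\psi_{t+1}(x)-\psi_t(x)$ is Gaussian. Its mean has absolute value at most $D/T$, and its variance is $H^2\varsigma^2\|x\|^2/T\le1/T$. Expand each record's contribution to $\Psi$ to second order. In expectation, the squared means and third-order remainders contribute at most
$$C\|c^j\|_1\big(D^2/T^2+T^{-3/2}\big)\le CR/T,$$
by (4) and $T=D^3$. Using (9) and $2\langle e,e'-e\rangle=\|e'\|^2-\|e\|^2-\|e'-e\|^2$, we obtain
$$V_{t+1}\le V_t+\frac H{2T}\mathbb E\big[\|e'_t\|^2-\|e_t\|^2-\|e'_t-e_t\|^2\big]+\frac{V_t}{2\ell T}+\frac{CR}T.\tag{10}$$

Put $A=V_1+CR+H\mathcal E_{j-1}/2$ and $\bar V=\max_{t\le T+1}V_t$. Partial sums of (10) give $\bar V\le A+\bar V/(2\ell)$. The full sum, together with $V_{T+1}\ge0$, then gives
$$\frac H2(\mathcal E_j+U^2)\le A+\frac{\bar V}{2\ell}\le\Big(1-\frac1{2\ell}\Big)^{-1}A.$$
Finally, $V_1=6\|\lambda\|_1p(0)+3\Xi\le C\Xi$. Substituting the values of $\Xi$ and $H$,
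$$\mathcal E_j+U^2\le\Big(1-\frac1{2\ell}\Big)^{-1}\mathcal E_{j-1}+C\ell^{5/2}R^2+CRU.$$
The inequality $CRU\le U^2+C^2R^2/4$ completes the proof. ∎

*Privacy of DPFL-CR.* Given the past, a level-$j$ message of client $n$ has sensitivity at most $2c_n^j/D_n$. It is therefore $\epsilon_n^2/(18\ell^2T)$-zCDP; if $c_n^j=0$, it is identically zero. The client sends $T(J+1)\le2\ell T$ messages, for a total of at most $\epsilon_n^2/(9\ell)$. This gives $(\epsilon_n,\delta)$-DP, because $\epsilon_n^2/(9\ell)+2\epsilon_n/3\le\epsilon_n$.

*Accuracy of DPFL-CR.* Apply (2) to linear functions of unit norm. By (3), $g_t^0=\hat P^{\nu^0}x$ has bias at most $R$ and total variance at most $R^2$, so $\mathcal E_0\le2R^2$. Since $J\le\ell$, Lemma 2 gives $\mathcal E_J\le C\ell^{7/2}R^2$. The averaged fresh noise at level $J$ has expected squared norm $d(6\ell\|c^J\sigma\|)^2\le C\ell^2R^2$. Hence
$$\mathbb E\|\hat x-\bar x\|^2\le2\mathcal E_J+C\ell^2R^2\le C\ell^{7/2}R^2.\qquad∎$$

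## Appendix B. Proof of Theorem 1: Lower Bound

Consider laws $P_{n,\theta}$, for $\theta\in[-\frac12,\frac12]^k$, with fixed finite supports and probabilities polynomial in $\theta$. Let $s_n(x)=\nabla_\theta\ln P_{n,\theta}(x)$ be the score of a record.

**Lemma 4.** Suppose $\|s_n\|\le m_n$, and $\mathbb E|\langle w,s_n\rangle|\le r_n$ for all unit vectors $w$. The Fisher information of any private transcript satisfies
$$\operatorname{tr}I(\theta)\le\sum_n\min\big\{D_nm_n^2,\ 4D_n^2(\epsilon_n^2r_n^2+\delta m_n^2)\big\}.$$

*Proof.* As a reference measure, use the transcript law obtained by averaging each message kernel over the finitely many local datasets. Given the data, the transcript density is a product with one factor per client, depending only on that client's dataset. Averaging over the independent datasets gives a density $\prod_nQ_n(y;\theta)$. Its score is $\sum_nG_n$, where
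$$G_n=\nabla\ln Q_n=\mathbb E\Big[\sum_is_n(x_{n,i})\,\Big|\,Y\Big].$$
The identity $\int\prod_nQ_n(y;\theta^{(n)})=1$ holds with a separate parameter for each client. Differentiating it once in each of two clients' parameters shows that $\mathbb E\langle G_n,G_{n'}\rangle=0$ for $n\ne n'$. It remains to bound $\mathbb E\|G_n\|^2$. Jensen's inequality gives the bound $D_nm_n^2$.

For the second bound, fix all records except one record $x$ of client $n$. Let $\pi_x(y)$ be the density of the transcript given $x$, relative to its mixture over $x$. Let $\tilde\pi_x$ be $\pi_x$ clipped to $[e^{-\epsilon_n},e^{\epsilon_n}]$. Averaging the privacy inequalities gives $\mathbb E_Y|\pi_x-\tilde\pi_x|\le2\delta$. Since the score is centered,
$$G:=\mathbb E[s_n(x)\mid Y]=\underbrace{\mathbb E_x[s_n(x)(\tilde\pi_x-1)]}_{G'}+\underbrace{\mathbb E_x[s_n(x)(\pi_x-\tilde\pi_x)]}_{G''}.$$
Here $\|G'\|\le2\epsilon_nr_n$, $\mathbb E\|G''\|\le2\delta m_n$ and $\|G\|\le m_n$. From $\|G\|^2\le\|G\|\|G'\|+m_n\|G''\|$ we get $\|G\|^2\le\|G'\|^2+2m_n\|G''\|$. Thus
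$$\mathbb E\|G\|^2\le4\epsilon_n^2r_n^2+4\delta m_n^2.$$
Removing the conditioning on the other records can only decrease this second moment. The triangle inequality in $L^2$ over the $D_n$ records finishes the proof. ∎

Give the coordinates of $\theta$ independent priors with density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. The van Trees inequality [20] states that every estimator has Bayes risk at least $k^2/(\sup_\theta\operatorname{tr}I(\theta)+4\pi^2k)$. In particular,
$$\sup_\theta\operatorname{tr}I(\theta)\le12k\quad\Longrightarrow\quad\mathbb E\|\hat\theta-\theta\|^2\ge k/52.\tag{11}$$

**The term $R_0$.** Let $a$ be its maximizer in Lemma 1, and take $k=d$. A record of client $n$ is $0$ with probability $1-a_n$. Otherwise it is $\omega/\sqrt d$, where the signs $\omega_i$ are independent with means $\theta_i$. These laws arise from Bernoulli$(a_n)$ variables through a common kernel, so they obey $\mathcal K$.

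The score vanishes at $0$ and otherwise has coordinates $(\omega_i-\theta_i)/(1-\theta_i^2)$. These are independent and centered, with absolute value at most $2$ and variance at most $4/3$. We may take $m_n=2\sqrt d$ and $r_n^2=2a_n^2$. Lemma 4 gives
$$\operatorname{tr}I\le8\sum_na_n^2/\sigma_n^2+16d\delta D^2\le12d.$$
Since $\bar x=R_0\theta/\sqrt d$, (11) yields $\mathfrak M\ge R_0^2/52$.

**The terms $R_k$, $k\ge1$.** Let $v$ be the maximizer in Lemma 1. For $i\le k$, a record of client $n$ equals the signed basis vector $\pm\mathbf e_i$ with probability $(1\pm\theta_iv_n)/(2k)$. To generate it, draw a sign $\omega$ with mean $v_n$, choose $i$ uniformly, and output $\pm\mathbf e_i$ with probability $(1\pm\theta_i\omega)/2$. Thus these laws also obey $\mathcal K$.

The score is $\pm v_n\mathbf e_i/(1\pm\theta_iv_n)$, so we may take $m_n=2|v_n|\le2$. Also $\mathbb E|\langle w,s_n\rangle|=|v_n|\|w\|_1/k$, so we may take $r_n=|v_n|/\sqrt k$. Lemma 4 gives
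$$\operatorname{tr}I\le4\sum_nv_n^2\min\Big\{D_n,\frac1{k\sigma_n^2}\Big\}+16\delta D^2\le8|v|_k^2+4\le12k.$$
Since $\bar x=\langle u,v\rangle\theta/k=R_k\theta/\sqrt k$, (11) yields $\mathfrak M\ge R_k^2/52$. ∎

## Appendix C. Proof of Theorem 2

**Lower bound.** Take $f(w,x)=\frac\mu2\|w\|^2-\frac12\langle w,x\rangle$ on the ball of radius $1/(2\mu)$. Assumption 1 holds, and $F(w)-F^*=\|2\mu w-\bar x\|^2/(8\mu)$. Apply Theorem 1.

**One step.** Given $\hat g=\nabla F(w)+\xi$, let $w^+$ minimize $\langle\hat g,w'-w\rangle+L\|w'-w\|^2$ over $w'\in\mathcal W$. Smoothness, this minimality and two applications of Young's inequality give, for all $w'\in\mathcal W$,
$$F(w^+)\le F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac{3L}2\|w'-w\|^2+\|\xi\|^2/L.$$
Take $w'=w+(w^*-w)/(3\kappa)$, where $w^*$ minimizes $F$. Strong convexity gives
$$F(w^+)-F^*\le\Big(1-\frac1{3\kappa}\Big)(F(w)-F^*)+\frac{\|\xi\|^2}L.\tag{12}$$

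**Batches.** Use $K=\lceil\log_2D\rceil\le\ell$ epochs of $m=\lceil12\kappa\rceil$ steps. Each client forms $K$ large batches of size $\lfloor D_n/(2K)\rfloor$ and $Km$ small batches of size $\lfloor D_n/(2Km)\rfloor\ge1$, all disjoint. Each call to DPFL-CR uses a fresh batch, so the whole protocol is private.

Reducing all dataset sizes by a factor of at most $t\ge1$ increases $R$ by at most $t$. By (1) and Theorem 1, a large batch therefore estimates the mean of any unit-bounded vector function chosen from the past with conditional mean squared error at most $\alpha^2=C\ell^{11/2}R^2$. A small batch achieves $m^2\alpha^2$.

The initial gap is at most $1/(2\mu)$, and $2^{-K}\le1/D\le R^2$. Estimating each gradient from a small batch and iterating (12) gives excess risk at most $Cm^2\alpha^2/\mu$. This proves the second case.

**Anchoring.** Now let $R\le c/(\kappa^2\ell^3)$, with $c$ small enough that $m\alpha\le1/(14\kappa)$. At the start $w_0$ of each epoch, estimate $\nabla F(w_0)$ from a large batch. At step $t$, add a small-batch estimate of $\nabla F(w_t)-\nabla F(w_0)$.

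The per-record differences have norm at most $L\|w_t-w_0\|$. With $\Delta_t=\mathbb EF(w_t)-F^*$, strong convexity gives $\mathbb E\|w_t-w_0\|^2\le4(\Delta_t+\Delta_0)/\mu$. Hence
$$\frac{\mathbb E\|\xi_t\|^2}L\le\frac{2\alpha^2}L+8\kappa m^2\alpha^2(\Delta_t+\Delta_0)\le\frac{2\alpha^2}L+\frac{\Delta_t+\Delta_0}{24\kappa}.$$
Iterating (12) yields
$$\Delta_m\le\Big(e^{-7/2}+\frac17\Big)\Delta_0+\frac{7\alpha^2}\mu\le\frac{\Delta_0}2+\frac{7\alpha^2}\mu.$$
After $K$ epochs the gap is at most $C\alpha^2/\mu$. ∎

## Appendix D. Proof of Theorem 3

Let $v$ be half of the maximizer for $R_{\rm sel}$ in Lemma 1. The hypothesis implies $1/D_n\le d\sigma_n^2$, so $\sum_nv_n^2/\sigma_n^2\le d/2$.

Draw $\omega$ uniformly from $\{\pm1\}^d$ and put $x=\omega/\sqrt d$. Given $x$, a record of client $n$ is $\pm x$ with probability $(1\pm v_n)/2$. These laws obey $\mathcal K$, and $\bar x=R_{\rm sel}x/2$. The empirical mean of client $n$ has expected squared norm at most $v_n^2+1/D_n$.

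Compare the transcript with one in which all messages have mean zero. The chain rule for KL divergence, which permits adaptive choices, bounds the mutual information:
$$I(\omega;Y)\le\sum_n\frac{v_n^2+1/D_n}{2\sigma_n^2}\le\frac d4+\frac12\sum_nD_n\epsilon_n^2\le\frac{3d}8.$$
Independence of the signs and Pinsker's inequality give
$$I(\omega;Y)\ge\sum_iI(\omega_i;Y)\ge\frac12\sum_i\mathbb E\big(\mathbb E[\omega_i\mid Y]\big)^2.$$
Thus $\mathbb E\|\mathbb E[x\mid Y]\|^2\le3/4$. The Bayes risk for $x$ is at least $1/4$, so that for $\bar x$ is at least $R_{\rm sel}^2/16$. ∎

## Appendix E. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We use Lemma 1. Put $A=\min\{\sqrt d\sigma_2,\varphi(\sqrt d\sigma_1)\}$. Since $\varphi(t)\ge\min(t,1)$, we have $A\ge\min(1,\sqrt d\sigma_1)$. Both coordinates of any vector feasible for $R_0$ are therefore at most $A$. Conversely, scale the maximizer defining $\varphi(\sqrt d\sigma_1)$ until its second coordinate is $A/\sqrt2$. The result is feasible, so $R_0\asymp A$.

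Every $v\in\mathcal V$ satisfies $|v_2-v_1|\le2\tau$. If $v_2-v_1=2\tau$, then $(v-v_1\mathbf1)/2=(0,\tau)$ lies in $\mathcal V$. Using multiples of this vector for the lower bound, and coordinatewise estimates for the upper bound, we get
$$\tfrac12\min\Big\{\frac\tau{\sqrt k},\sqrt k\sigma_2\Big\}\le R_k\le C\Big(M^{-1/2}+A+\min\Big\{\frac\tau{\sqrt k},\sqrt k\sigma_2\Big\}\Big).$$
The largest value of this minimum over integers $1\le k\le d$ has order $\min\{\tau,\sqrt{\tau\sigma_2},\sqrt d\sigma_2\}$. Together with $R\ge(2M)^{-1/2}$, this proves the formula for $R$.

A vector feasible for $R_{\rm sel}$ satisfies $|v_n|\le\min(1,M^{-1/2}+\sqrt d\sigma_n)$ and $|v_2|\le|v_1|+2\tau$. This gives the upper bound. Multiples of $\mathbf1$ and $(0,\tau)$ give the lower bound. ∎

*Proof of Proposition 2.* Constants may depend on $r,\gamma$. For $t\in[s,1]$, put $m=\lfloor Nt^{1/\zeta}/(r+1)\rfloor\ge1$. Define $\nu$ by
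$$\langle u-\nu,v\rangle=\frac1N\sum_{n=1}^m\sum_{i=0}^r(-1)^i\binom riv_{n+im}\qquad\text{for all }v.$$
Then $\nu_n=0$ for $n\le m$, and $|\nu_n|\le(1+2^r)/N$ otherwise. An $r$-th difference with step $m$ is a sum of $m^r$ such differences with step one. Consequently,
$$B(\nu)\le2(m/N)^{r+1}\lesssim t^q,\qquad\|\nu\sigma\|\lesssim s(m/N)^{1/2-\gamma}\lesssim st^{q-1},\qquad\sum_n\frac{\nu_n^2}M\lesssim s.$$

For $1\le k\le1/s$, take $t=ks$ to obtain
$$R_k\lesssim k^{-1/2}(ks)^q+\sqrt s\lesssim s^q+\sqrt s.$$
For $k>1/s$, the choice $\nu=0$ gives $R_k\le\sqrt s$. Next, let $\lambda_n=4/N$ for $n>N/2$ and $\lambda_n=0$ otherwise. Then $B_+(\lambda)=0$, so $R_0\lesssim\sqrt d\,s$. Since $\sqrt s\le\sqrt d\,s\le1$, the upper bound on $R$ follows. Taking $t=\sqrt d\,s$ gives the upper bound on $R_{\rm sel}$.

For the lower bounds, $a=\sqrt d\,s\,\mathbf1$ shows that $R_0\ge\sqrt d\,s$. For $k\in\{1,d\}$, put
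$$h=(\sqrt k\,s)^{1/\zeta},\qquad v_n=\frac{(h-n/N)_+^r}{3\,r!}.$$
The coordinates of $v$ lie in $[0,1/3]$ and its $r$-th differences are at most $N^{-r}/3$ in absolute value, so $v\in\mathcal V$. Moreover $|v|_k^2\le h^{2\zeta}/(ks^2)=1$. Since $Nh\ge2$, we have $\langle u,v\rangle\gtrsim h^{r+1}=(\sqrt k\,s)^q$. Lemma 1 now gives $R_1\gtrsim s^q$ and $R_{\rm sel}\gtrsim(\sqrt d\,s)^q$. ∎
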